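# Hierarchical Supervisory Control under Partial Observation with Arbitrarily Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic requirement of hierarchical supervisory control under partial observation is that the supremal normal sublanguage computed for the abstraction be as permissive as the one computed for the plant. Under a nonconflictingness assumption, this is guaranteed by *modified observation consistency* (MOC). However, MOC is undecidable, and it is not preserved by parallel composition. We first weaken MOC to a condition that is necessary and sufficient for the same guarantee. We then consider plants assembled from any number of copies of finitely many finite-state templates, where all copies synchronize on the shared events. If the shared events are all high-level, or are all observable, we show that it is decidable whether all such plants satisfy the exact condition, and whether they all satisfy MOC. Both problems are 2EXPSPACE-complete. The assumption is needed only for shared events that lie on cycles without observable high-level events, and private events are unrestricted. Both problems become undecidable if the assumption is dropped, or if the number of copies is fixed to any given value.

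## 1. Introduction

Large plants are usually assembled from many similar machines, and their state space grows exponentially with the number of machines. Hierarchical supervisory control of discrete-event systems (DES) copes with this growth by designing the supervisor for an abstraction of the plant. The approach goes back to Zhong and Wonham (1990). Wong and Wonham (1996) introduced the observer property to handle nonblockingness, Schmidt et al. (2008) treated decentralized plants whose shared events are kept in the abstraction, and Schmidt and Breindl (2011) obtained maximal permissiveness from local control consistency.

Under partial observation, the abstraction must also fit the observations. Komenda and Masopust (2010) assumed that it keeps every observable event. Boutin et al. (2011) replaced this assumption by *observation consistency* (OC) and a local variant, whose complexity was determined by Masopust (2026a). Since OC does not preserve supremal normal sublanguages, Komenda and Masopust (2020, 2023) introduced *modified observation consistency* (MOC). Their main theorem says that, under MOC, the high-level supremal normal sublanguage induces the low-level one whenever it does not conflict with the plant.

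Two obstacles limit the use of this theorem. First, Miao et al. (2026) proved that OC and MOC are undecidable for finite automata. They obtained decidability for plants in which every cycle contains an observable high-level event. Second, MOC cannot be verified one component at a time. The compositionality theorem of Komenda and Masopust (2020, Theorem 15) is withdrawn in the errata to that paper, even though it assumes that all shared events are observable and high-level.

In this paper, we first strengthen the theorem of Komenda and Masopust to an equivalence. Its conclusion holds if and only if the plant satisfies a strictly weaker condition, which we call *weak MOC* (Definition 5 and Theorem 6).

Then we address the two obstacles together. We take a finite library of templates, and we ask whether *every* plant assembled from copies of the templates is MOC, or weakly MOC. All copies synchronize on the shared events, as in the models of Rohloff and Lafortune (2006) and Su and Lennartson (2017). Our main result is that both questions are decidable and 2EXPSPACE-complete for *one-sided* libraries (Definition 9 and Theorem 10). These include all libraries whose shared events are high-level, which is the usual assumption of hierarchical decentralized control, and all libraries whose shared events are observable. They also include, as libraries without private events, the decidable class of Miao et al. (2026).

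The proof gives an exact criterion for a one-sided library to produce only MOC plants (Theorem 14), which can take the place of the withdrawn compositionality theorem. If the shared events are both observable and high-level, the method also decides whether all the plants are OC (Corollary 15).

Finally, we show that the main result is sharp in two respects (Theorem 11). The problems are undecidable if one-sidedness is relaxed by admitting any further class of shared events. They are also undecidable for exactly $n$ copies of one template, for every fixed $n$, even if all shared events are observable and high-level. It is thus the quantification over the number of components that makes verification possible.

That arbitrarily many processes can be easier to analyze than a given number of them is known from parameterized verification, see Esparza (2014). For multi-agent DES, Masopust (2026b) decided an analogue of MOC in which a single given plant is abstracted by relabeling its events. Our abstraction may erase observable events, and we verify infinitely many plants at once.

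The lower bounds are proved in the appendix.

## 2. Preliminaries and Definitions

We use the standard notions of supervisory control, see Cassandras and Lafortune (2008). The empty string is $\varepsilon$, and $\overline L$ is the prefix closure of a language $L$. The *projection* to an alphabet $\Gamma$ erases all events outside $\Gamma$. We abbreviate nondeterministic and deterministic finite automata as NFAs and DFAs. The language *generated* by an automaton consists of the labels of all paths starting in an initial state, and hence it is prefix-closed. A *cycle* is a nonempty closed path.

The *parallel composition* $\|_{i=1}^nL_i$ of languages $L_i\subseteq\Sigma_i^*$ consists of the strings over $\bigcup_i\Sigma_i$ whose projection to each $\Sigma_i$ belongs to $L_i$. Languages $L_1$ and $L_2$ are *nonconflicting* if $\overline{L_1\|L_2}=\overline{L_1}\|\overline{L_2}$. We need the following standard fact, see Wonham and Cai (2019).

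**Lemma 1.** If a projection $T$ erases no event belonging to two of the alphabets $\Sigma_i$, then $T(\|_iL_i)=\|_iT(L_i)$. ∎

Let $L$ be prefix-closed, and let $P$ be the projection to observable events. A language $K\subseteq L$ is *normal* wrt $L$ if $\overline K=P^{-1}P(\overline K)\cap L$ (Lin and Wonham, 1988). The union of all normal sublanguages of $K$ is normal, and it is denoted by $\operatorname{supN}(K,L)$.

The class 2EXPSPACE consists of the problems solvable in space $2^{2^{p(n)}}$ for some polynomial $p$. Hardness refers to polynomial-time reductions.

## 3. Principles of Hierarchical Control

Let $\Sigma_o\subseteq\Sigma$ be the observable events and $\Sigma_{hi}\subseteq\Sigma$ the high-level events. They partition $\Sigma$ into four classes:
$$C=\Sigma_o\cap\Sigma_{hi},\qquad A=\Sigma_o\setminus\Sigma_{hi},\qquad B=\Sigma_{hi}\setminus\Sigma_o,\qquad U=\Sigma\setminus(\Sigma_o\cup\Sigma_{hi}).$$
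We denote by $P$, $Q$, and $R$ the projections to $\Sigma_o$, $\Sigma_{hi}$, and $C$, respectively. A plant with the generated language $L$ is abstracted to $Q(L)$, which is observed through $R$.

We call the events of $C$ *common*. A string, path, or cycle is *quiet* if it contains no common event. A string is *tight* if it is empty or ends with a common event.

Following Miao et al. (2026), a pair $(x,t)\in P(L)\times Q(L)$ is *compatible* if $R(x)=R(t)$. It is *realized* by $s\in L$ if $P(s)=x$ and $Q(s)=t$. The language $L$ is *MOC* if every compatible pair is realized. It is *OC* if, for all $t,t'\in Q(L)$ with $R(t)=R(t')$, there is $x$ such that both $(x,t)$ and $(x,t')$ are realized.

The purpose of MOC is to ensure the following property.

**Definition 2.** A prefix-closed language $L$ *preserves supremality* if
$$\operatorname{supN}(K\|L_m,L)=\operatorname{supN}(K,Q(L))\parallel L_m \tag{1}$$
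for every marked language $L_m$ with $\overline{L_m}=L$ and every specification $K\subseteq Q(L_m)$ for which $\operatorname{supN}(K,Q(L))$ and $L_m$ are nonconflicting.

The two results closest to ours can now be stated.

**Theorem 3** (Komenda and Masopust, 2020, Theorem 11 as corrected; 2023, Theorem 13). If a prefix-closed regular language is MOC, then it preserves supremality. ∎

**Theorem 4** (Miao et al., 2026). Verification of OC and of MOC is undecidable for DFAs. For DFAs without quiet cycles, both problems are PSPACE-complete. ∎

## 4. Preservation of Supremality

The converse of Theorem 3 fails, because MOC also constrains what is observed after the last common event. We drop this part of the condition.

**Definition 5.** A prefix-closed language is *weakly MOC* (WMOC) if every compatible pair $(x,t)$ with $x$ tight is realized.

WMOC is strictly weaker than MOC. For $a\in A$ and $b\in B$, the language $\{\varepsilon,a,b\}$ is WMOC, but it does not realize the compatible pair $(a,b)$. The first implication of the next theorem refines the proof of Theorem 3.

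**Theorem 6.** For a prefix-closed regular language $L$, the following are equivalent.

1. $L$ is WMOC.
2. $L$ preserves supremality.
3. Equality (1) holds for $L_m=L$ and every prefix-closed regular $K\subseteq Q(L)$.

*Proof.* We write $K^\uparrow=\operatorname{supN}(K,Q(L))$.

$1\Rightarrow2$: Let $S\subseteq K\|L_m$ be normal wrt $L$. We show that $Q(S)$ is normal wrt $Q(L)$. Take $s\in\overline S$ and $t\in Q(L)$ with $R(s)=R(t)$, and let $s_0$ be the longest tight prefix of $s$. By WMOC, some $s'\in L$ realizes $(P(s_0),t)$. Normality of $S$ gives $s'\in\overline S$, and hence $t\in Q(\overline S)=\overline{Q(S)}$. Thus $Q(S)\subseteq K^\uparrow$, that is, $S\subseteq K^\uparrow\|L_m$.

For the other inclusion, nonconflictingness gives $\overline{K^\uparrow\|L_m}=\overline{K^\uparrow}\|L$. Let $s$ belong to this language, and let $s'\in L$ satisfy $P(s')=P(s)$. Then $R(s')=R(s)$, so $Q(s')\in\overline{K^\uparrow}$ by normality of $K^\uparrow$. Hence $K^\uparrow\|L_m$ is a normal sublanguage of $K\|L_m$.

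$2\Rightarrow3$: If $K$ is prefix-closed, then so is $K^\uparrow$, and prefix-closed languages are nonconflicting.

$3\Rightarrow1$: Let $(x,t)$ be compatible with $x$ tight. The language $S=L\cap P^{-1}(\overline{\{x\}})$ is regular, prefix-closed, and normal. For $K=Q(S)$, equality (1) gives $S\subseteq K^\uparrow\|L$. Therefore $K=K^\uparrow$ is normal. Since $S$ contains a string with the observation $x$, and $R(x)=R(t)$, we obtain $t\in K$. Thus $t=Q(s')$ for some $s'\in L$ such that $P(s')$ is a prefix of $x$. This prefix contains all common events of $x$, because $R(s')=R(t)=R(x)$. As $x$ is tight, $P(s')=x$. ∎

## 5. Modularity

Let $\Sigma$ be further partitioned into *shared* events $\Sigma_s$ and *private* events $\Sigma_p$. We use the same subscripts for the four classes, e.g., $A_p=A\cap\Sigma_p$. A *library* is a finite nonempty set of NFAs over $\Sigma$, called *templates*. We identify a template with its generated language.

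Let $L_1,\dots,L_n$, $n\ge1$, be templates, not necessarily distinct. In $L_i$, rename every private event $e$ to a new event $e^{(i)}$ of the same class. The parallel composition $N$ of the renamed languages is a *network* over the library. Let $\pi_i$ be the morphism that keeps the shared events, maps $e^{(i)}$ to $e$, and erases all other events. Then
$$s\in N\iff\pi_i(s)\in L_i\ \text{ for } i=1,\dots,n.$$
Observations and specifications refer to the renamed events. In particular, a specification may distinguish the components and constrain the order of their events.

The following example, modeled on the errata of Komenda and Masopust (2020), shows how the components interfere.

**Example 7.** Let $a\in A_p$, $b\in B_p$, and $c\in C_s$, and let $L_1=\overline{a^*b^*c}$ and $L_2=\overline{b^*a^*c}$. Every network over $\{L_1\}$ is MOC, because a compatible pair is realized by executing all copies of $a$ before all copies of $b$. Symmetrically, every network over $\{L_2\}$ is MOC. However, the network of $L_1$ and $L_2$ is not even WMOC. A realization of the compatible pair $(a^{(2)}a^{(1)}c,\ b^{(1)}b^{(2)}c)$ would have to order the events as $a^{(1)}<b^{(1)}<b^{(2)}<a^{(2)}<a^{(1)}$. ⋄

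**Problem 8.** Given a library, decide whether all networks over it are MOC, and whether all networks over it preserve supremality. ⋄

By Theorem 6, the second question asks whether all networks are WMOC.

**Definition 9.** A library is *one-sided* if it satisfies at least one of the following conditions.

- **(H)** Every shared event that lies on a quiet cycle of some template is high-level.
- **(O)** Every shared event that lies on a quiet cycle of some template is observable.

One-sidedness can be tested in polynomial time. It holds for arbitrary templates if $\Sigma_s\subseteq\Sigma_{hi}$ or $\Sigma_s\subseteq\Sigma_o$. We now state the main result.

**Theorem 10.** For one-sided libraries, deciding whether all networks are MOC and deciding whether all networks preserve supremality are both 2EXPSPACE-complete. Hardness holds for a single DFA template with $\Sigma_s\subseteq C$.

If there are no private events, the only network over $\{L\}$ is $L$. Hence the theorem contains the decidability of MOC in Theorem 4 as a special case, though not the PSPACE bound.

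Neither the quantification over all networks nor one-sidedness can be omitted.

**Theorem 11.** For a single DFA template, the following questions are undecidable, both for MOC and for WMOC.

1. For any fixed $n\ge1$, and with $\Sigma_s\subseteq C$: does the network of exactly $n$ copies have the property?
2. With $\Sigma_s\subseteq A\cup B$: do all networks have the property?
3. With $\Sigma_s\subseteq U$: do all networks have the property?

The two theorems form a dichotomy. Suppose that we prescribe which of the classes $A$, $B$, $U$ may contain shared events lying on quiet cycles. Then Problem 8 is decidable if we admit none of them, only $A$, or only $B$. It is undecidable in all other cases.

## 6. Verification for All Networks

Fix a one-sided library whose templates have $m$ states in total. Whether a language is MOC or WMOC depends only on its projection to $\Sigma_o\cup\Sigma_{hi}$. By Lemma 1, we may therefore erase the events of $U_p$ from the templates. Removing the resulting $\varepsilon$-transitions adds no states and preserves one-sidedness. From now on, $U_p=\emptyset$.

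We begin with two pumping arguments. They apply to templates as well, since a template is a network with one component.

**Lemma 12.** Let $s$ be a string of a network $N$.

1. Under (H), every quiet factor of $s$ contains fewer than $m$ shared events outside $\Sigma_{hi}$. Under (O), it contains fewer than $m$ shared events outside $\Sigma_o$.
2. There is a tight string $\tilde s\in N$ with $R(\tilde s)=R(s)$ in which every quiet factor contains fewer than $2^{m^2}$ shared events.

*Proof.* 1. Suppose that a quiet factor contains $m$ such events. On a path of the first component, consider the states before each of them and the state after the last one. Two of these $m+1$ states coincide, and so one of the events lies on a quiet cycle, a contradiction.

2. For $v\in(\Sigma_s\setminus C)^*$, let $[v]$ be the set of pairs $(p,q)$ of template states such that some quiet path from $p$ to $q$ has the sequence of shared events $v$. The relation $[vv']$ is the composition of $[v]$ and $[v']$. If $|v|\ge2^{m^2}$, two prefixes of $v$ define the same relation, and we can shorten $v$ without changing $[v]$. Thus $[v]=[v']$ for some $v'$ with $|v'|<2^{m^2}$.

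Fix a path of every component on $s$, and consider a maximal quiet factor of $s$ with the sequence of shared events $v$. Each component has a quiet path between the same two states with the sequence of shared events $v'$. Replace the factor by an interleaving of these paths synchronized on $v'$. After doing so for all factors, take the longest tight prefix. ∎

### 6.1 Timelines

A compatible pair $(x,t)$ of a network comes from two strings: a *left* string with the observation $x$, and a *right* string with the abstraction $t$. We record the shared events of both strings, and we reserve places for private events without saying how many components use them. For this purpose, we introduce four kinds of letters:

- *joint* letters: the events of $C_s$ and a symbol $\tau$;
- *left* letters: a symbol $\alpha$ and a copy $e_\ell$ of every $e\in\Sigma_s\setminus C$;
- *right* letters: a symbol $\beta$ and a copy $e_r$ of every $e\in\Sigma_s\setminus C$;
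- *free* letters: the events of $U_s$.

A *timeline* is a string $g$ of joint, left, and right letters. Its maximal factors without joint letters are its *stretches*. A *schedule* of $g$ is obtained by any number of swaps of adjacent letters, one left and one right, followed by the insertion of any number of free letters. We identify the $j$th joint, left, or right letter of $g$ with the $j$th letter of the same kind in the schedule. Notice that $g$ is a schedule of itself.

The occurrences of $\alpha$, $\beta$, and $\tau$ are *zones*. A *filling* $f$ of $g$ assigns a string of $A_p^*$ to each $\alpha$-zone, a string of $B_p^*$ to each $\beta$-zone, and a string of $\Sigma_p^*$ to each $\tau$-zone. For a schedule $h$ of $g$, we define three strings by replacing the letters of $h$ as follows.

| letter of $h$ | in $\lambda(f)$ | in $\rho(f)$ | in $\mu_h(f)$ |
|---|---|---|---|
| $c\in C_s$ | $c$ | $c$ | $c$ |
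| zone filled with $w$ | $P(w)$ | $Q(w)$ | $w$ |
| $e_\ell$ | $e$ | $\varepsilon$ | $P(e)$ |
| $e_r$ | $\varepsilon$ | $e$ | $Q(e)$ |
| free letter $u$ | $\varepsilon$ | $\varepsilon$ | $u$ |

Right and free letters contribute nothing to $\lambda(f)$, and left and free letters contribute nothing to $\rho(f)$. Hence these two strings do not depend on $h$. They represent the left and the right string, whereas $\mu_h(f)$ is a candidate for a realization. Each row of the table satisfies
$$P(\mu_h(f))=P(\lambda(f)),\qquad Q(\mu_h(f))=Q(\rho(f)). \tag{2}$$

Let $L^\ell$ and $L^r$ be obtained from $L$ by erasing the events of $B_p$ and of $A_p$, respectively. A filling $f$ is *admissible* for $L$ if $\lambda(f)\in L^\ell$ and $\rho(f)\in L^r$.

The same definitions apply to a network $N$ of $L_1,\dots,L_n$ and to fillings $F$ by renamed private events. Applying $\pi_i$ in each zone gives a filling $\pi_i(F)$, and $\pi_i$ commutes with $\lambda$, $\rho$, and $\mu_h$. By Lemma 1, $F$ is admissible for $N$ if and only if every $\pi_i(F)$ is admissible for $L_i$. In that case, (2) shows that $(P(\mu_g(F)),Q(\mu_g(F)))$ is a compatible pair of $N$.

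**Definition 13.** Let $M=2^{m^2}+m$.

- A schedule $h$ is *good* if $\mu_h(f)\in L$ for every template $L$ and every filling $f$ admissible for $L$.
- A timeline is *legal* if, for each of its $\tau$-zones, some filling admissible for some template puts a common event in that zone.
- A timeline is *tight* if each of its left letters is followed, somewhere later, by a joint letter.
- A timeline is *short* if each of its stretches has the form $uv$, where $|u|\le2M+1$, one of $u,v$ consists of left letters, and the other consists of right letters.

In Example 7, the timeline $\alpha\beta c$ has the schedules $\alpha\beta c$ and $\beta\alpha c$. The first is good for the library $\{L_1\}$, the second is good for $\{L_2\}$, and neither is good for $\{L_1,L_2\}$.

### 6.2 Characterization

In a single plant, the way a realization interleaves $x$ and $t$ may depend on all of $x$ and $t$. We show that, if all networks are MOC, one schedule must work for all admissible fillings simultaneously.

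**Theorem 14.** For a one-sided library, the following are equivalent.

1. All networks are MOC.
2. Every legal timeline has a good schedule.
3. Every legal short timeline has a good schedule.

The same holds for WMOC if 2 and 3 are restricted to tight timelines.

*Proof.* We prove both versions together. The implication $2\Rightarrow3$ is trivial.

$1\Rightarrow2$: Suppose that a legal timeline $g$ has no good schedule. For every schedule $h$ of $g$, fix a template $L_h$ and a filling $f_h$ admissible for $L_h$ such that
$$\mu_h(f_h)\notin L_h. \tag{3}$$
Let $k=|R(\mu_g(f_g))|$, and let $\mathcal H$ be the set of schedules of $g$ with fewer than $m(k+1)$ free letters. This set is finite and contains $g$. We construct a network in which every attempt to realize a certain pair violates (3) for some $h\in\mathcal H$.

*The network.* We describe the network $N$ together with a filling $F$ of $g$. For every $h\in\mathcal H$, there is a component with the template $L_h$ and the filling $f_h$, called *tester* $h$.

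For a zone $y$ and $j\ge1$, consider those testers $h$ for which $y$ is the $j$th letter of $h$. Let $W_{y,j}$ be the concatenation, in any order, of their renamed strings $f_h(y)$, and let
$$W_y=W_{y,1}W_{y,2}W_{y,3}\cdots.$$
Only finitely many of the factors are nonempty. We put $W_y$ in the zone $y$.

For each $\tau$-zone $y$, legality provides a template and an admissible filling with a common event in $y$. We add $|W_y|+1$ new components with this template and filling, called the *clocks* of $y$. We insert their strings for $y$ into $W_y$, one before each event and one at the end. Once this is done for all $\tau$-zones, the strings that the clocks assign to zones other than their own are placed at the beginning of those zones.

The projection of $F$ to each component is the filling chosen for that component. Hence $F$ is admissible for $N$, and $x=P(\mu_g(F))$ and $t=Q(\mu_g(F))$ form a compatible pair.

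In the WMOC version, $g$ is tight, and we replace $x$ by its longest tight prefix. The pair remains compatible. Since only right letters follow the last joint letter of $g$, an event is cut off only if that letter is $\tau$, and then the event belongs to the last clock of that zone. If $g$ has no joint letter, then $x=\varepsilon$. Thus no common event, shared event, or event of a tester is cut off.

*The order of events in a realization.* By 1, some $s\in N$ realizes $(x,t)$. The equalities $P(s)=x$ and $Q(s)=t$ identify the events of $\mu_g(F)$, except those cut off, with events of $s$. All other events of $s$ belong to $U_s$. Tester $g$ takes part in exactly $k$ common events of $s$. Lemma 12(1), applied to its local string, shows that $s$ contains fewer than $m(k+1)$ events of $U_s$.

An *item* is an occurrence of a letter in $g$ or an occurrence of an event of $U_s$ in $s$. We define a strict partial order $\prec$ on items. For letters of $g$, let $y\prec y'$ if $y$ precedes $y'$ in $g$, unless they lie in the same stretch and one is left and the other right. The events of $U_s$ are ordered as in $s$, and they are incomparable with the letters of $g$.

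For an item $y$ and $j\ge1$, we define a set $D(y,j)$ of event occurrences of $s$, called a *block*. If $y$ is a zone, the block consists of the events of $W_{y,j}$. If $y$ is another letter of $g$, it consists of the event that $y$ contributes to $\mu_g(F)$, and it is empty if there is none. If $y$ is an event of $U_s$, it consists of $y$. We claim the following.

- (a) If $y\prec y'$, then every block of $y$ precedes every block of $y'$ in $s$.
- (b) For every zone $y$, the events of $W_y$ occur in $s$ in the same order as in $W_y$.

Indeed, two events of $\mu_g(F)$ keep their order in $s$ if both are observable, if both are high-level, or if a common event lies between them. Left letters contribute only observable events, and right letters only high-level events. Every joint letter contributes a common event. Moreover, in a $\tau$-zone $y$, the clocks put common events before, between, and after the events of $W_y$. This proves (b), and it proves (a) for letters of $g$. For events of $U_s$, (a) holds by definition.

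*Extraction of a schedule.* We list all items, one in each step. In step $j$, consider the $\prec$-minimal items $y$ among those not yet listed. If $D(y,j)$ is empty for one of them, list that item. Otherwise, list the one whose block $D(y,j)$ ends first in $s$. The list respects $\prec$, and hence it is a schedule $h\in\mathcal H$.

Let $y$ and $y'$ be listed in steps $j<j'$. We show that $D(y,j)$ precedes $D(y',j')$ in $s$. We may assume that both blocks are nonempty. Then every item $z$ that is minimal in step $j$ has a nonempty block $D(z,j)$, which ends no earlier than $D(y,j)$. Choose such an item with $z\preceq y'$. There are three cases.

- If $z\prec y'$, then $D(y',j')$ follows $D(z,j)$ by (a).
- If $z=y'$ is a zone, then $D(y',j')$ follows $D(z,j)$ by (b).
- If $z=y'$ is not a zone, then $D(y',j')=D(z,j)$ is a single event, which is not in $D(y,j)$ and does not precede its end.

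In each case, $D(y',j')$ follows $D(y,j)$.

Hence the chosen blocks occur in $s$ one after another, in the order given by $h$. They contain all shared events of $s$. They also contain all events of tester $h$: if a zone $y$ is listed in step $j$, then $y$ is the $j$th letter of $h$, and so $f_h(y)$ was placed in $W_{y,j}$. Together with (b), this shows that the local string of tester $h$ in $s$ is $\mu_h(f_h)$. Since $s\in N$, this contradicts (3).

$3\Rightarrow1$: Let $N$ be a network of $L_1,\dots,L_n$. Call a string *sparse* if each of its quiet factors contains at most $M$ shared events.

*Claim.* Let $s_0,s_1\in N$ satisfy $R(s_0)=R(s_1)$, and let one of them be sparse. In the WMOC version, let $P(s_0)$ be tight. Then $(P(s_0),Q(s_1))$ is realized.

In the WMOC version, we first replace $s_0$ by its longest tight prefix, which preserves its observation and its sparseness. Write
$$s_0=u_0c_1u_1\cdots c_ku_k,\qquad s_1=v_0c_1v_1\cdots c_kv_k,$$
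where the $c_j$ are the common events. Obtain $u_j'$ from $u_j$ by erasing the private events of class $B$, replacing each remaining maximal nonempty factor of private events by $\alpha$, and replacing each shared event $e$ by $e_\ell$. Obtain $v_j'$ from $v_j$ symmetrically, erasing the private events of class $A$ and using $\beta$ and $e_r$. Let $c_j'=c_j$ if $c_j$ is shared, and $c_j'=\tau$ otherwise.

Consider the timeline $g=w_0c_1'w_1\cdots c_k'w_k$, where $w_j=u_j'v_j'$ if $s_0$ is sparse, and $w_j=v_j'u_j'$ otherwise. It is short, and it is tight if $s_0$ is tight. Let $F$ fill each zone with the events that the zone replaced. Then $\lambda(F)$ is $s_0$ without its private events of class $B$, and $\rho(F)$ is $s_1$ without its private events of class $A$. Thus every $\pi_i(F)$ is admissible for $L_i$. Each $\tau$-zone contains a common event of some component, and hence $g$ is legal.

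By 3, $g$ has a good schedule $h$. Then $\pi_i(\mu_h(F))=\mu_h(\pi_i(F))\in L_i$ for all $i$, that is, $\mu_h(F)\in N$. By (2), this string realizes $(P(s_0),Q(s_1))$, which proves the claim.

Now let $(P(s_0),Q(s_1))$, with $s_0,s_1\in N$, be any compatible pair, where $P(s_0)$ is tight in the WMOC version. Let $\tilde s$ be the string provided by Lemma 12(2) for $s_0$. We apply the claim twice.

Assume (H). By the claim, some $s_0'\in N$ realizes $(P(s_0),Q(\tilde s))$. Since $Q(s_0')=Q(\tilde s)$, every quiet factor of $s_0'$ contains fewer than $2^{m^2}$ shared high-level events. By Lemma 12(1), it contains fewer than $m$ other shared events. Hence $s_0'$ is sparse, and the claim applied to $s_0'$ and $s_1$ shows that $(P(s_0),Q(s_1))$ is realized.

Assume (O). Since $\tilde s$ is sparse and tight, some $s_1'\in N$ realizes $(P(\tilde s),Q(s_1))$. Counting observable instead of high-level events shows that $s_1'$ is sparse. The claim applied to $s_0$ and $s_1'$ completes the proof. ∎

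### 6.3 The Algorithm

*Proof of membership in Theorem 10.* We express condition 3 of Theorem 14 as an inclusion of regular languages. Sizes are measured in the size of the library.

*Good schedules.* Since $\lambda$ and $\rho$ can be evaluated along $h$, goodness is a property of the string $h$ alone. An NFA for the strings that are not good guesses a template $L$ and maintains a triple $(p,q,Z)$. Here $p$ and $q$ are states of NFAs generating $L^\ell$ and $L^r$, which read $\lambda(f)$ and $\rho(f)$, and $Z$ is the set of states that the template reaches under $\mu_h(f)$. On a zone, the NFA may move to any triple reachable under a string allowed in that zone. These transitions are computed by graph reachability among the triples. The NFA accepts if $Z=\emptyset$. It has at most $m^22^m$ states, and hence the good strings are accepted by a DFA $\mathcal G$ of doubly exponential size.

*Legal short timelines.* Consider timelines with one marked $\tau$-zone. An NFA of polynomial size, maintaining only $(p,q)$, accepts those for which some admissible filling puts a common event in the marked zone. We complement it among the marked timelines and forget the mark. The result is an NFA of exponential size for the timelines that are not legal. Shortness and tightness are checked by automata with $O(M)$ states. Therefore, the set $X$ of legal short timelines, or of legal short tight timelines in the case of WMOC, is accepted by an automaton of doubly exponential size.

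*Existence of a good schedule.* Let $Y$ be the set of short timelines that have a good schedule. An NFA for $Y$ guesses the schedule and feeds it to $\mathcal G$. On a stretch $uv$, it first stores $u$ in a queue. It then reads $v$ and feeds $\mathcal G$ with an arbitrary interleaving of $v$ and the queue. The queue must be empty before a joint letter is fed and at the end of the input. Free letters may be fed at any time. Since $|u|\le2M+1$, the NFA has doubly exponential size.

All the automata can be constructed in doubly exponential time. By Theorems 6 and 14, it remains to test $X\subseteq Y$, which takes space polynomial in the sizes of the automata. ∎

The usual twin construction extends the upper bound to OC.

**Corollary 15.** For libraries with $\Sigma_s\subseteq C$, deciding whether all networks are OC is in 2EXPSPACE.

*Proof.* Let $L'$ be a copy of $L$ in which all unobservable events are primed. For the twin $L\|L'$, take $C\cup B$ as the observable alphabet and $C\cup B'$ as the high-level alphabet. Two strings of $L$, the second one primed, can be merged into a string of the twin if and only if they have the same observation. Every string can be merged with its own copy, and so the two projections of the twin are $Q(L)$ and its primed copy. Consequently, the twin is MOC if and only if $L$ is OC.

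If $\Sigma_s\subseteq C$, the twin of a network is the network of the twins of its templates. The shared events of the twins are again common, and Theorem 10 applies. ∎

## 7. Conclusion

WMOC characterizes the plants that preserve supremal normal sublanguages for all markings and specifications satisfying the nonconflictingness assumption. Like MOC, it is undecidable for any fixed number of components. For a one-sided library, however, either condition can be decided for all networks at once. A positive answer then remains valid when machines are added or removed.

We have not considered relative observability, events shared by only some of the copies, or the exact condition for one prescribed marking. The exact complexity of the problem in Corollary 15 is also left open.

## Appendix A. Proofs

Several templates below have the form $\Delta^*\cup E@$, where $E\subseteq\Delta^*$ and $@$ is an end marker. We take this device, as well as the use of rational relations in Section A.2, from Miao et al. (2026).

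### A.1 2EXPSPACE-hardness proof of Theorem 10

We first prove hardness of an auxiliary problem. The proof uses the nested counters of Stockmeyer (1974). Haase and Piórkowski (2023) study a related problem with one quantifier fewer. We view three strings of equal length as one string of triples.

**Lemma 16.** Given an NFA $\mathcal A$ over $\Gamma\times\{0,1\}\times\{0,1\}$, it is 2EXPSPACE-hard to decide whether
$$\forall w\in\Gamma^+\ \ \exists d\in\{0,1\}^{|w|}\ \ \forall y\in\{0,1\}^{|w|}:\quad\mathcal A\text{ accepts }(w,d,y). \tag{4}$$

*Proof.* An instance of corridor tiling consists of a number $n\ge1$ in unary, a set of tiles $\Theta$, relations $H,V\subseteq\Theta^2$, and the sets of tiles permitted in each corner and on each side. The question is whether some rectangle of width $2^{2^n}$ can be tiled so that horizontal neighbors are in $H$, vertical neighbors are in $V$, and the boundary conditions hold. This problem is 2EXPSPACE-hard, see Schwarzentruber (2019, Theorem 5). Since 2EXPSPACE is closed under complement, it suffices to construct $\mathcal A$ so that (4) fails if and only if a tiling exists.

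Let $\Gamma=\{0,1\}\cup(\Theta\times\{0,1\})$, and write numbers with the least significant bit first. An *entry* is an $n$-bit *address* followed by a symbol consisting of a tile and a *value bit*. A *cell* is a sequence of $2^n$ entries with the same tile and with the addresses $0,\dots,2^n-1$ in this order. Its value bits form its *column number*. A *row* ends at each cell whose value bits are all 1.

A string $w$ is *well formed* if it is a nonempty sequence of rows, its first cell has column number 0, and it satisfies the horizontal and boundary conditions. The other strings are accepted by an NFA of polynomial size. Indeed, the format of entries is checked by counting modulo $n+1$. To detect a wrong successor of an address, the NFA guesses a bit, records whether all lower bits are 1, and compares the bit with the symbol $n+1$ positions later. The remaining conditions require storing only a constant number of tiles and bits.

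A well-formed string describes a tiling if and only if

- (T1) the column numbers of consecutive cells increase by one modulo $2^{2^n}$, and
- (T2) the tiles of any two cells with the same column number in consecutive rows are in $V$.

We say that $y$ *selects* an address $p\in\{0,1\}^n$ if $y\in(p0)^+$. An NFA of polynomial size detects that $y$ selects no address, again by comparing symbols at distance $n+1$. An entry is *selected* if its address agrees with the bits of $y$ at the same positions. It is *marked* if $d$ has 1 at its last position. For a well-formed $w$ and a selecting $y$, consider the following test.

1. Suppose that exactly one entry is marked, and that it is not in the last cell. The test requires that this entry be selected. It also requires that the selected entry of the next cell have a different value bit if and only if all value bits preceding the marked entry in its cell are 1.
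2. Suppose that exactly two entries are marked, that they lie in consecutive rows, and that their tiles are not in $V$. The test requires that the selected entries of their two cells have different value bits.
3. In all other cases, the test succeeds.

A DFA performs the test while storing a constant number of tiles and bits. Let $\mathcal A$ accept $(w,d,y)$ if $w$ is not well formed, or $y$ selects no address, or the test fails.

Let $w$ be well formed. Every $d$ of the first kind admits a successful $y$ if and only if (T1) holds. Every $d$ of the second kind admits a successful $y$ if and only if (T2) holds. Therefore, $w$ is a counterexample to (4) if and only if it describes a tiling. A string that is not well formed is never a counterexample. ∎

We now reduce (4) to both problems of Theorem 10. Let $\Sigma_s=C=\Gamma\cup\{@\}$, $A=\{a_0,a_1\}$, $B=\{b\}$, and $\Delta=\Gamma\cup A\cup B$. The *code* of a triple $(w,d,y)$ of length $k\ge1$ is the string $w_1z_1\cdots w_kz_k$, where
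$$z_j=a_{y_j}b\ \text{ if } d_j=0,\qquad z_j=ba_{y_j}\ \text{ if } d_j=1.$$
Let $E$ consist of the codes of the triples accepted by $\mathcal A$ and of all strings of $\Delta^*$ that are not codes. The template $L=\Delta^*\cup E@$ is generated by an NFA of polynomial size.

Assume (4), and let $(x,t)$ be a compatible pair of a network over $\{L\}$. If $R(x)\notin\Gamma^+@$, then any interleaving of $x$ and $t$ synchronized on the common events is a realization. Otherwise, $R(x)=w@$, and we choose $d$ for $w$ by (4). We interleave $x$ and $t$ so that, between $w_j$ and the next common event, all events of class $A$ come first if $d_j=0$, and all events of class $B$ come first if $d_j=1$. Every local string is then $z@$, where $z$ either is not a code or is the code of $(w,d,y)$ for some $y$. In both cases, $z\in E$. Hence all networks are MOC, and so also WMOC.

Conversely, assume that all networks are WMOC, and let $w=w_1\cdots w_k\in\Gamma^+$. The timeline $w_1\alpha\beta\cdots w_k\alpha\beta@$ is legal and tight. By Theorem 14, it has a good schedule $h$. Let $d_j=0$ if $w_j$ is followed in $h$ by $\alpha\beta$, and let $d_j=1$ otherwise.

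For any $y\in\{0,1\}^k$, let $f$ fill the $j$th $\alpha$-zone with $a_{y_j}$ and every $\beta$-zone with $b$. A string without events of $A$, or without events of $B$, is not a code, and hence $f$ is admissible. Thus $\mu_h(f)\in L$. This string is the code of $(w,d,y)$ followed by $@$, so $\mathcal A$ accepts $(w,d,y)$. This proves (4).

It remains to make the template deterministic. We split every transition $(p,e,q)$ into a transition under a new event of $U_p$ followed by a transition under $e$. We also add a new initial state, from which further new events of $U_p$ lead to the original initial states. Erasing the new events gives $L$ again, and hence neither property of the networks is affected. ∎

### A.2 Proof of Theorem 11

Let $A$ and $B$ be disjoint two-letter alphabets. For a regular language $E\subseteq(A\cup B)^*$, let
$$T_E=\{(P(z),Q(z))\mid z\in E\}.$$
It is undecidable whether $T_E=A^*\times B^*$. This is the universality problem for rational relations, see Fischer and Rosenberg (1968) and Berstel (1979, Chapter III). We may assume that $A^*\cup B^*\subseteq E$, since this inclusion is decidable and necessary for universality.

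In each part, we construct a prefix-closed regular template. We show that the networks in question are MOC if $T_E$ is universal, and that they are not WMOC otherwise.

*Part 1.* Let the events of $A\cup B$ be private, let $\Sigma_s=C=\{\#,@\}$, and let $\Delta=A\cup B\cup\{\#\}$. Fix $a\in A$ and $b\in B$, and define
$$Z=(\{aab,baa\}\#)^{n-1}\bigl((A\cup B)^*\setminus E\bigr),\qquad L=\Delta^*\cup(\Delta^*\setminus Z)@.$$
We refer to the factors delimited by the shared events as *rounds*. The idea is that each of the first $n-1$ rounds can release one component from the test of membership in $E$.

Let $T_E$ be universal, and let $(x,t)$ be a compatible pair of the network of $n$ copies. Unless $R(x)=\#^{n-1}@$, any interleaving synchronized on the common events is a realization. In the remaining case, we interleave round by round. Notice that any prescribed interleaving of the events of one component extends to an interleaving of the whole round.

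In round $j<n$, if component $j$ contributes exactly $aa$ to $x$ and $b$ to $t$, we order these events as $aba$. Otherwise, we interleave arbitrarily. In either case, the local string of component $j$ is not in $Z@$. In round $n$, we use universality to interleave the events of component $n$ into a string of $E$. All local strings then belong to $L$.

Now let $(x_0,t_0)\notin T_E$. Writing $z^{(i)}$ for the $i$th renaming of a string $z$, let
$$x=\bigl(a^{(1)}a^{(1)}\cdots a^{(n)}a^{(n)}\#\bigr)^{n-1}x_0^{(1)}\cdots x_0^{(n)}@,$$
$$t=\bigl(b^{(n)}\cdots b^{(1)}\#\bigr)^{n-1}t_0^{(1)}\cdots t_0^{(n)}@.$$
Every string of $Z$ contains events of both $A$ and $B$. Hence $x$ and $t$ belong to the network, and they form a compatible pair with $x$ tight.

In a realization, no component executes a string of $E$ in round $n$. Therefore, each of the $n$ components executes $aba$ in one of the first $n-1$ rounds, and two components $i<j$ do so in the same round. In that round, $b^{(i)}$ precedes the second $a^{(i)}$, which precedes the first $a^{(j)}$, which precedes $b^{(j)}$. This contradicts the order of $b^{(j)}$ and $b^{(i)}$ in $t$.

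*Part 2.* Let $\Sigma_s=A\cup B$, let $@$ be a private common event, and let $L=(A\cup B)^*\cup E@$. A network consists of the strings of $(A\cup B)^*$ and of the strings $zv$, where $z\in E$ and $v$ is a nonempty sequence of distinct copies of $@$. Its compatible pairs are $(x,t)$ and $(xv,tv)$, for all $x\in A^*$, $t\in B^*$, and all such $v$. The former are realized by $xt$. In the latter, $xv$ is tight, and the pair is realized if and only if $(x,t)\in T_E$.

*Part 3.* Let the events of $A\cup B$ and the common event $@$ be private. Let $\Sigma_s=U$ consist of an event $u$ and of an event $\hat e$ for every $e\in A\cup B\cup\{@\}$. Using the morphism $\varphi(e)=\hat ee$, define
$$L=\overline{u(A\cup B)^*\cup\varphi(E@)}.$$
Consider the network of $n$ copies. A compatible pair $(x,t)$ without common events is realized by $uxt$.

An *expansion* of a string replaces each event $e$ by $e^{(1)},\dots,e^{(n)}$ in some order, chosen independently for each occurrence. An expansion determines the original string. If a string of the network contains a common event, then its shared events announce a string $z@$ with $z\in E$. Each announcement $\hat e$ of an event of $z$ is followed by all $n$ copies of $e$, in an arbitrary order. The last announcement is followed by a nonempty sequence $v$ of distinct copies of $@$. Conversely, all strings of this form belong to the network.

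Since $A^*\cup B^*\subseteq E$, the remaining compatible pairs are exactly the pairs $(\tilde xv,\tilde tv)$, where $\tilde x$ and $\tilde t$ are expansions of arbitrary $x\in A^*$ and $t\in B^*$. The string $\tilde xv$ is tight, and the pair is realized if and only if $(x,t)\in T_E$. ∎
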